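# Metric Selection in Fast Dual Ascent for MPC: Sharp Limits in the Singular Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast dual gradient methods for embedded model predictive control use a diagonal metric that is computed offline. When the dual Hessian is positive definite, the best-conditioned metric solves a small semi-definite program. In MPC the Hessian is typically singular, and the established substitute is to minimize the ratio of its extreme non-zero eigenvalues. We ask which metric is best in the singular case, and how close polynomial-time offline computation can get to it. The worst-case iteration count is shown to be, within universal constants, the square root of a condition number $\kappa$ taken over all independent active sets. Let $\kappa^\star$ be its optimal value and $p$ the number of constraints. A closed-form metric achieves $(p/2+\sqrt p)\kappa^\star$, while achieving $(p/2-p^{\epsilon})\kappa^\star$ is NP-hard. Jacobi scaling achieves $(\kappa^\star)^2$, and the exponent cannot be lowered unless NP = RP. The eigenvalue-ratio rule can be arbitrarily worse than both metrics, already for an integrator with horizon two.

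## 1. Introduction

Fast dual gradient methods were proposed for embedded model predictive control (MPC) in Richter et al. (2013) and Patrinos and Bemporad (2014). In Giselsson (2013), their scalar step size is replaced by a matrix $L\succeq Q$, where $Q$ is the Hessian of the smooth part of the negative dual function. A diagonal $L$ keeps the iterations cheap. Since $Q$ is the same at every sampling instant, considerable offline effort can be spent on choosing $L$.

If $Q$ is positive definite, Giselsson (2013) minimizes the condition number of $L^{-1/2}QL^{-1/2}$ by semi-definite programming. However, $Q$ is singular as soon as there are more constraints than degrees of freedom, for instance when both inputs and states are bounded. For that case, the same paper minimizes the ratio between the largest and the smallest non-zero eigenvalue. This heuristic was developed further in Giselsson and Boyd (2015, 2017). In this paper, we ask what should be minimized in the singular case, and how well it can be minimized.

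The quantity that governs the worst-case iteration count is a squared Hoffman constant, denoted $\kappa(L)$. Such constants go back to Hoffman (1952) and are standard in convergence analysis, see Peña et al. (2021). We show that $\kappa(L)$ also bounds the iteration count from below. Our main results concern the problem of finding a metric with $\kappa(L)$ close to the optimal value $\kappa^\star$. For $p$ constraints and any $\epsilon\in(0,1)$, they are as follows.

| Achieved in closed form | Not achievable in polynomial time | Unless |
|---|---|---|
| $\kappa(L)\le(p/2+\sqrt p)\,\kappa^\star$ | $\kappa(L)\le(p/2-p^{\epsilon})\,\kappa^\star$ | P = NP |
| $\kappa(L)\le(\kappa^\star)^2$ | $\kappa(L)=O\big((\kappa^\star)^{2-\epsilon}\big)$ | NP = RP |

The best approximation ratio is thus asymptotically $p/2$, including the constant. It is attained by a formula that needs $O(p^2)$ operations.

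For positive definite matrices, Jacobi scaling is within a factor $p$ of optimal (van der Sluis, 1969) and at worst squares the optimal condition number (Jambulapati et al., 2020). Our bound for Jacobi scaling is an adaptation of these results. In that setting, however, the optimal scaling can be computed efficiently, see also Qu et al. (2022).

For related condition numbers taken over all bases of a matrix, approximating the *value* is NP-hard (Khachiyan, 1995; Tunçel, 1999). We borrow from that work the idea of hiding a nearly singular submatrix. Hardness of evaluation does not prevent one from *finding* a good scaling: Dadush et al. (2020) compute a column scaling whose circuit imbalance is at most the cube of the optimum. Our lower bounds therefore use only the metric that an algorithm returns, and never its value. We show that a good metric identifies one member of a list of NP instances that can safely be discarded. Deciding an NP-complete problem by such pruning is a technique from the study of membership comparable sets, see Beigel et al. (1995) and Sivakumar (1999). To our knowledge, the ratio $p/2+\sqrt p$ and both lower bounds are new.

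## 2. Preliminaries and Notation

### 2.1 Notation

For a positive semi-definite $Q$, we write $\|v\|_Q=\sqrt{v^TQv}$. The principal submatrix with indices in $S$ is $Q_{SS}$, and $\mathbf 1$ is the vector of ones. The diagonal entries of a diagonal matrix $L$ are denoted $L_i$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

Given $Q$, a set $S$ is *independent* if $Q_{SS}\succ0$. A vector is *basic* if it is non-zero and its support is independent. If $Q=WW^T$, independence of $S$ means that the corresponding rows of $W$ are linearly independent.

### 2.2 Preliminaries

We need three elementary facts about diagonal upper bounds.

**Lemma 1.** *Let $Q\succeq0$, and let $L\succ0$ be diagonal.*

*(a) If $\sum_iQ_{ii}/L_i\le1$, then $L\succeq Q$.*

*(b) If $L\succeq Q\succeq hh^T$, then $\sum_ih_i^2/L_i\le1$.*

*(c) If $L\succeq Q$, then $\|\Sigma v\|_Q\le\|v\|_L$ for all $v$ and all sign matrices $\Sigma$.*

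*Proof.* The sum in (a) is the trace of $L^{-1/2}QL^{-1/2}$, which bounds its largest eigenvalue. The sum in (b) is the largest eigenvalue of $L^{-1/2}hh^TL^{-1/2}\preceq I$. Part (c) follows from $\|\Sigma v\|_L=\|v\|_L$. ∎

We also use the following known results.

**Proposition 2.** *(a) (Karp, 1972.) It is NP-complete to decide whether a given integer is the sum of a subset of given positive integers. It is also NP-complete to decide whether a directed graph has a directed Hamiltonian cycle.*

*(b) (Valiant and Vazirani, 1986.) Suppose that a polynomial-time algorithm accepts every CNF formula with exactly one satisfying assignment and rejects every unsatisfiable one. Then NP = RP.*

## 3. Problem formulation

We consider the quadratic program
$$
\text{minimize }\ \tfrac12y^THy+\zeta^Ty\qquad\text{subject to }\ Ay=b,\quad \underline d\le By\le\bar d, \tag{1}
$$
where $B$ has $p$ rows. The matrices $H,A,B$ are known offline. An *instance* is a choice of $(\zeta,b,\underline d,\bar d)$ for which (1) is feasible.

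**Assumption 3.** The matrix $A$ is absent or has full row rank. The matrix $H\succeq0$ is positive definite on the null-space of $A$, and no row of $B$ vanishes on that null-space.

A row that violates the last condition is constant on $\{y: Ay=b\}$ and can be removed. Let the columns of $Z$ be a basis of the null-space of $A$, and define
$$
P=Z(Z^THZ)^{-1}Z^T,\qquad Q=BPB^T .
$$
The matrix $P$ is called $K_{11}$ in Giselsson (2013). By Assumption 3, $Q$ has a positive diagonal. Every matrix $Q=WW^T$ with positive diagonal arises in this way, with $H=I$, $B=W$, and no equality constraints.

Let $y(\mu)$ minimize $\frac12y^THy+\zeta^Ty+\mu^TBy$ subject to $Ay=b$. Then $y(\mu)=y(0)-PB^T\mu$, and $PHP=P$ gives
$$
\|y(\mu)-y(\mu')\|_H=\|\mu-\mu'\|_Q. \tag{2}
$$
With $z^0=By(0)$, the dual problem is to minimize
$$
F(\mu)=\tfrac12\mu^TQ\mu-\mu^Tz^0+\sigma(\mu),\qquad \sigma(\mu)=\sum_i\max(\underline d_i\mu_i,\bar d_i\mu_i).
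$$
It has a solution for every instance, and each dual solution $\mu^\star$ gives the primal solution $y^\star=y(\mu^\star)$.

The set of admissible metrics is
$$
\mathcal L=\{L\text{ diagonal}: L\succeq Q\}.
$$
For $L\in\mathcal L$, we study the method of Giselsson (2013), started at the origin.

---

**Algorithm 1. Fast dual gradient method with metric $L$**

Set $\hat\mu^1=\mu^0=0$ and $t_1=1$. For $k\ge1$:

- $\mu^k=\arg\min_\mu\big\{\sigma(\mu)+\tfrac12\|\mu-\hat\mu^k-L^{-1}By(\hat\mu^k)\|_L^2\big\}$
- $t_{k+1}=\tfrac12\big(1+\sqrt{1+4t_k^2}\big)$ and $\beta_k=(t_k-1)/t_{k+1}$
- $\hat\mu^{k+1}=\mu^k+\beta_k(\mu^k-\mu^{k-1})$

---

For every dual solution $\mu^\star$ and every $k\ge1$, the iterates satisfy
$$
F(\mu^k)-F(\mu^\star)\le\frac{2\|\mu^\star\|_L^2}{(k+1)^2}, \tag{3}
$$
see Beck and Teboulle (2009) and Giselsson (2013).

We measure a metric by the worst-case relative primal error
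$$
E_k(L)=\sup\frac{\|y(\mu^k)-y^\star\|_H}{\|y(0)-y^\star\|_H},
$$
where the supremum is over all instances with $y^\star\ne y(0)$. The *iteration count* $K(L)$ is the smallest $k$ with $E_k(L)\le\frac12$. Its minimum over $\mathcal L$ is denoted $K^\star$.

## 4. Worst-case iteration count

In this section, we show that $K(L)$ is determined, within constants, by the first of the quantities
$$
\kappa(L)=\max_{v\text{ basic}}\frac{\|v\|_L^2}{\|v\|_Q^2},\qquad \kappa^\star=\min_{L\in\mathcal L}\kappa(L).
$$
Coordinate vectors are basic, so every $L\in\mathcal L$ satisfies
$$
Q_{ii}\le L_i\le\kappa(L)\,Q_{ii}. \tag{4}
$$
In particular, the minimum that defines $\kappa^\star$ is attained.

**Lemma 4.** *Every instance has a dual solution that is zero or basic.*

*Proof.* Take a dual solution $\mu^\star\neq0$ of minimal support, and suppose that it is not basic. Then $Qw=0$ for some $w\ne0$ supported in the support of $\mu^\star$. Consider the closed interval of those $t$ for which no entry of $\mu^\star+tw$ has the opposite sign to the same entry of $\mu^\star$. On this interval, $F(\mu^\star+tw)$ is affine. It is minimal at the interior point $t=0$, and hence constant. The interval has a finite endpoint, which gives a dual solution of smaller support. ∎

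**Theorem 5.** *For every $L\in\mathcal L$ and $k\ge1$,*
$$
1-\frac{k(k+1)}{2\kappa(L)}\le E_k(L)\le\frac{2\sqrt{\kappa(L)}}{k+1}. \tag{5}
$$
*Consequently, $\sqrt{\kappa(L)/2}\le K(L)\le4\sqrt{\kappa(L)}$.*

*Proof.* Take $\mu^\star$ from Lemma 4. Since $F-\frac12\|\cdot\|_Q^2$ is convex, we have $F(\mu)-F(\mu^\star)\ge\frac12\|\mu-\mu^\star\|_Q^2$. Together with (3), this gives
$$
\|\mu^k-\mu^\star\|_Q\le\frac{2\|\mu^\star\|_L}{k+1}\le\frac{2\sqrt{\kappa(L)}}{k+1}\|\mu^\star\|_Q .
$$
The upper bound follows from (2).

For the lower bound, let $\theta=1/\kappa(L)\le1$. We may assume that $\theta k(k+1)\le2$. Let $v$ attain the maximum in $\kappa(L)$, and let $S$ be its support. Then $v$ maximizes a Rayleigh quotient over the vectors supported in $S$, so
$$
(Qv-\theta Lv)_i=0\qquad\text{for }i\in S .
$$
Fix any bounds $\underline d<\bar d$, and scale $v$ so that $|(Qv)_i|\le(\bar d_i-\underline d_i)/2$ for all $i$. Let $z_i^\star$ be $\bar d_i$ if $v_i>0$, $\underline d_i$ if $v_i<0$, and their midpoint if $v_i=0$. Translate the bounds, and $z^\star$ with them, so that $z^0=z^\star+Qv$. Since $z^\star\in\partial\sigma(v)$, the instance is feasible and $v$ is a dual solution.

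Set $e_0=1$ and $\Delta_0=\beta_0=0$, and define
$$
\hat e_j=e_{j-1}-\beta_{j-1}\Delta_{j-1},\qquad e_j=(1-\theta)\hat e_j,\qquad \Delta_j=e_{j-1}-e_j .
$$
Then $\Delta_j=\theta e_{j-1}+(1-\theta)\beta_{j-1}\Delta_{j-1}$. Since $0\le\beta_j\le1$, induction gives for $j\le k$ that
$$
0\le\Delta_j\le j\theta,\qquad 0\le1-\tfrac12\theta j(j+1)\le e_j\le1,\qquad|\hat e_j|\le1 .
$$

We claim that $\hat\mu^j=(1-\hat e_j)v$ and $\mu^j=(1-e_j)v$. These values obey the extrapolation step. The optimality condition of the minimization step becomes
$$
z^0-Q\hat\mu^j-L(\mu^j-\hat\mu^j)=z^\star+\hat e_j(Qv-\theta Lv)\in\partial\sigma(\mu^j).
$$
It holds on $S$, since the entries there equal $z_i^\star$ and $1-e_j\ge0$. It holds outside $S$, since the entries there lie between the bounds. This proves the claim. The relative error after $k$ iterations is therefore $e_k$, which gives (5).

Finally, (5) shows that $K=K(L)$ satisfies $2K^2\ge K(K+1)\ge\kappa(L)$, and that $E_k(L)\le\frac12$ whenever $k+1\ge4\sqrt{\kappa(L)}$. ∎

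**Remark 6.** If $B$ has full row rank, as for box constraints, Theorem 5 also holds when the bounds $\underline d<\bar d$ are fixed. Instead of translating them, choose $y^0$ with $By^0=z^\star+Qv$, and set $b=Ay^0$ and $\zeta=-Hy^0$. In MPC, this corresponds to varying the initial state, the predicted disturbance, and the linear cost.

**Remark 7.** The number $\kappa^\star$ is the value of the semi-definite program
$$
\text{minimize }t\quad\text{subject to }L\in\mathcal L,\quad L_{SS}\preceq tQ_{SS}\ \text{ for all maximal independent }S .
$$
For $Q\succ0$ there is only one such set, and this is the program for Case 1 in Giselsson (2013). If $Q$ has rank $r$, there can be $\binom pr$ such sets.

## 5. Choosing the $L$-matrix

Next, we give two metrics that need no information about the independent sets. Let $D$ be the diagonal part of $Q$, and let $\Lambda$ be the largest eigenvalue of $D^{-1/2}QD^{-1/2}$. The *Jacobi metric* and the *normalized row-sum metric* are
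$$
L^{\rm J}=\Lambda D,\qquad L^{\rm R}_i=\sum_{j=1}^p|Q_{ij}|\sqrt{Q_{ii}/Q_{jj}} .
$$
Both belong to $\mathcal L$, the second because $D^{-1/2}(L^{\rm R}-Q)D^{-1/2}$ is diagonally dominant. Absolute row sums are a familiar source of step sizes, see for instance Pock and Chambolle (2011). What matters here is the following guarantee.

**Theorem 8.** *For every $Q\succeq0$ with positive diagonal,*
$$
\kappa(L^{\rm J})\le\Lambda\kappa^\star\le(\kappa^\star)^2,\qquad \kappa(L^{\rm R})\le\Big(\frac p2+\sqrt p\Big)\kappa^\star .
$$

*Proof.* All quantities are invariant under simultaneous positive diagonal scaling of $Q$ and the metrics, so we may assume $D=I$. Let $L$ be optimal. By (4), $I\preceq L\preceq\kappa^\star I$. Since $Q\preceq L$, we get $\Lambda\le\kappa^\star$. The first claim follows from $L^{\rm J}\preceq\Lambda L$.

For the second claim, Cauchy–Schwarz and $Q^2\preceq\Lambda Q$ give
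$$
L_i^{\rm R}\le\sqrt{p\,(Q^2)_{ii}}\le\sqrt{p\kappa^\star}.
$$
If $\kappa^\star\le p/4$, then $L^{\rm R}\preceq(p/2)L$, and the claim follows.

Suppose that $\kappa^\star>p/4$, and fix $v$. For each $j$, there is a sign matrix $\Sigma$ such that
$$
\sum_i|Q_{ij}v_i|=(Q\Sigma v)_j\le\|\Sigma v\|_Q\le\|v\|_L ,
$$
where we used $Q_{jj}=1$ and Lemma 1(c). If instead $\Sigma$ changes the sign of entry $i$ only, then
$$
2|v_i|=\|v-\Sigma v\|_Q\le\|v\|_Q+\|v\|_L .
$$
Combining the two estimates gives
$$
\|v\|_{L^{\rm R}}^2=\sum_j\sum_i|Q_{ij}|v_i^2\le p\,\|v\|_\infty\|v\|_L\le\frac p2\|v\|_L\big(\|v\|_L+\|v\|_Q\big).
$$
For basic $v$, we have $\|v\|_L\le\sqrt{\kappa^\star}\|v\|_Q$. Hence $\kappa(L^{\rm R})\le\frac p2(\kappa^\star+\sqrt{\kappa^\star})$. This is at most $(p/2+\sqrt p)\kappa^\star$, since $\sqrt{\kappa^\star}>\sqrt p/2$. ∎

**Remark 9.** Jacobi scaling does not achieve the ratio $p/2$. Let $Q$ be block-diagonal, with one block $\mathbf 1\mathbf 1^T$ of size $p-m$ and one block $(1+\tau)I-\tau\mathbf 1\mathbf 1^T$ of size $m=\lceil\sqrt p\rceil$. Compare $L^{\rm J}$ with the metric that equals $p-m$ on the first block and $1+\tau$ on the second. For large $p$ and $\tau\uparrow1/(m-1)$, the ratio of their $\kappa$-values tends to $(p-m)(1-1/m)=(1-o(1))p$.

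## 6. Limits on offline computation

A *selection rule* is a deterministic algorithm that maps a rational $Q\succeq0$ with positive diagonal to a rational $L\in\mathcal L$, in time polynomial in the bit size of $Q$. The metrics in Section 5 give selection rules when they are rounded upwards to any prescribed relative accuracy. In this section, we show that no selection rule improves essentially on either bound in Theorem 8.

Both proofs encode $M$ decision problems in one matrix $Q$. A positive answer creates a nearly dependent set of constraints, on which $L$ should be small. By Lemma 1(b), $L$ cannot be small for all $M$ problems at once.

### 6.1 The ratio $p/2$

Let $c_1,\dots,c_n$ be positive integers with sum $C$. Let $T_1,\dots,T_M\in\{0,\dots,C\}$ be targets, where $M\ge3$. A target is *reachable* if it is the sum of a subset of the $c_i$. Set $p=2n+2M$ and
$$
G=C+2,\quad U=(M+1)G,\quad\gamma=\frac1{4M},\quad\eta=\frac\gamma p,\quad R=\frac{(2n+3)U}\eta,\quad\delta=\frac{\eta^4}{4R}.
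$$

We define a $p\times(n+2)$ matrix $W$ by listing its rows as linear forms in $(\xi_0,\dots,\xi_n,\phi)$. The rows fall into $n+2$ classes, and each row has a label $\ell$.

| Class | Row | Labels |
|---|---|---|
| $i=1,\dots,n$ | $\eta\xi_i+(\eta/U)\ell\phi$ | $\ell=0$ and $\ell=c_i$ |
| $+$ | $\xi_0+(\eta/U)\ell\phi$ | $\ell=jG$, for $j=1,\dots,M$ |
| $-$ | $-\xi_0-\eta\sum_{i=1}^n\xi_i+(\eta/U)\ell\phi$ | $\ell=\delta^j-jG-T_j$, for $j=1,\dots,M$ |

The rows of the last two classes are indexed by $+j$ and $-j$. All labels have modulus at most $U$, and two labels in the same class differ by at least one. The matrix $Q=WW^T$ can be computed in polynomial time.

**Lemma 10.** *Suppose that some target is reachable, and let $J$ be the largest index of a reachable target. Then every $L\in\mathcal L$ satisfies*
$$
\frac{\kappa(L)}{\kappa^\star}\ge\Big(1-\frac1M\Big)\frac{L_{+J}+L_{-J}}4 .
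$$

*Proof.* We construct a comparison metric, locate its worst basic vector, and test $L$ on that vector. Write $\ell$ for the vector of labels. A *transversal* is a 0–1 vector that selects exactly one row from each class.

*Step 1: a comparison metric.* Let $L_i^\circ=2Q_{ii}/(1-\gamma)$ for $i=\pm J$, and let $L_i^\circ=Q_{ii}/\eta$ otherwise. Then $\sum_iQ_{ii}/L_i^\circ\le1-\gamma+p\eta=1$, so $L^\circ\in\mathcal L$ by Lemma 1(a).

We have $Q_{ii}\le2\eta^2$ in classes $1,\dots,n$, and $1\le Q_{ii}\le1+\gamma$ in classes $\pm$. The trace of $L^\circ$ is thus at most $2p/\eta\le\eta^{-2}$, so
$$
\|w\|_{L^\circ}\le\|w\|_\infty/\eta\qquad\text{for all }w. \tag{6}
$$
Since $\gamma\le1/12$, a transversal $g$ that selects $+J$ and $-J$ satisfies
$$
1\le\|g\|_{L^\circ}^2\le4\,\frac{1+\gamma}{1-\gamma}+2n\eta\le4+10\gamma . \tag{7}
$$

*Step 2: its worst basic vector is large.* For a vector $v$, let $s_\alpha$ be the sum of its entries in class $\alpha$, and let $s=s_-$. Then
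$$
W^Tv=\big(s_+-s,\ \eta(s_1-s),\ \dots,\ \eta(s_n-s),\ (\eta/U)\ell^Tv\big). \tag{8}
$$
A subset with sum $T_J$, together with the rows $\pm J$, gives a transversal $g^\star$ with $\ell^Tg^\star=\delta^J$. By (8), any linear dependency among these rows would be a multiple of $g^\star$, and $0<\|g^\star\|_Q\le\delta^J$. Hence $g^\star$ is basic, and $\kappa(L^\circ)\ge\delta^{-2J}$.

From now on, let $v$ be a basic vector that attains $\kappa(L^\circ)$, scaled so that $\|v\|_Q=1$. From (6) and (8), we get
$$
\|v\|_\infty\ge\eta\delta^{-J}=4R\eta^{-3}\delta^{1-J},\qquad|s_\alpha-s|\le\frac1\eta,\qquad|\ell^Tv|\le\frac U\eta . \tag{9}
$$

*Step 3: the support of $v$ meets every class.* Suppose not. Then some $s_\alpha$ is zero, so $|s_\alpha|\le2/\eta$ for all $\alpha$.

The difference of two rows in one class is a multiple of the last coordinate vector. The support is independent, so it contains at most one pair of rows from a common class. A row outside such a pair has $|v_i|\le2/\eta$. For a row $i$ that is paired with $i'$, let $r(\alpha)$ be the row other than $i$ that the support has in class $\alpha$. Then
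$$
\ell^Tv=(\ell_i-\ell_{i'})v_i+\sum_\alpha\ell_{r(\alpha)}s_\alpha ,
$$
where the sum has at most $n+1$ terms. Hence $|v_i|\le U/\eta+2(n+1)U/\eta=R$. This gives $\|v\|_\infty\le R$, which contradicts (9).

*Step 4: the support contains $+J$ and $-J$.* An independent set has at most $n+2$ rows, so $v$ has the same support as a transversal $g$. By (9),
$$
\|v-sg\|_\infty\le\frac1\eta,\qquad|s|\ge3R\eta^{-3}\delta^{1-J},\qquad|s|\,|\ell^Tg|\le\frac{(n+3)U}\eta\le R .
$$
Therefore $|\ell^Tg|\le\delta^{J-1}/3$. If $g$ selects $+j'$, $-j$, and a subset with sum $T$, then
$$
\ell^Tg=\big[(j'-j)G+T-T_j\big]+\delta^j .
$$
The bracket is an integer of modulus less than one, so it vanishes. Since $|T-T_j|<G$, we get $j'=j$ and $T=T_j$. Thus $T_j$ is reachable, and $j\le J$. Further, $\delta^j\le\delta^{J-1}/3$ gives $j\ge J$.

*Step 5: comparison.* The vector $u=v/s$ satisfies $\|u-g\|_\infty\le\eta^2$. By (6) and (7), $\|u\|_{L^\circ}\le2+\frac52\gamma+\eta\le2+3\gamma$. Also, $u_{\pm J}\ge1-\gamma/2$. Since $u$ is basic and attains $\kappa(L^\circ)$,
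$$
\frac{\kappa(L)}{\kappa^\star}\ge\frac{\kappa(L)}{\kappa(L^\circ)}\ge\frac{\|u\|_L^2}{\|u\|_{L^\circ}^2}\ge\frac{(1-\gamma/2)^2}{(2+3\gamma)^2}(L_{+J}+L_{-J})\ge\frac{1-4\gamma}4(L_{+J}+L_{-J}).
$$
The claim follows from $4\gamma=1/M$. ∎

We can now prove the first lower bound.

**Theorem 11.** *Let $\epsilon\in(0,1)$. Suppose that a selection rule guarantees $\kappa(L)\le(p/2-p^\epsilon)\kappa^\star$ for all sufficiently large $p$. Then P = NP.*

*Proof.* Consider a subset sum problem with items $c_1,\dots,c_{n_0}$. Choose a polynomially bounded integer $M\ge(n_0+2)^{1/\epsilon}$ such that the guarantee holds for all $p\ge M$.

First, we show how to discard one of $M$ targets for the items $c_1,\dots,c_n$, where $1\le n\le n_0$, without losing all reachable targets. Build $Q$ as above, and let $L$ be the output of the rule. Lemma 1(b), applied to the first column of $W$, gives
$$
\sum_{j=1}^M\frac4{L_{+j}+L_{-j}}\le\sum_{j=1}^M\Big(\frac1{L_{+j}}+\frac1{L_{-j}}\Big)\le1 .
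$$
Hence $L_{+j}+L_{-j}\ge4M$ for some $j$, and we discard that target. If $j$ were the largest index of a reachable target, Lemma 10 would give
$$
\kappa(L)/\kappa^\star\ge M-1=p/2-n-1>p/2-p^\epsilon ,
$$
contrary to the guarantee.

For $n=n_0,\dots,0$, we now maintain a list of targets with the following property: the original problem has a solution if and only if some listed target is reachable with $c_1,\dots,c_n$. Initially, the list contains the original target. At each stage $n\ge1$, we do the following.

1. Remove the targets outside $[0,c_1+\dots+c_n]$.
2. While the list has at least $M$ targets, take $M$ of them and discard one as above.
3. Replace each remaining target $T$ by the two targets $T$ and $T-c_n$.

The list never has more than $2M$ entries, so the procedure runs in polynomial time. At $n=0$, the answer is positive if and only if the list contains zero. Proposition 2(a) gives the result. ∎

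### 6.2 The exponent two

The matrices in Section 6.1 have very large $\kappa^\star$. The next construction shows that the difficulty remains when $\kappa^\star$ is polynomially bounded.

Let $\mathcal G$ be a directed graph on $n\ge3$ vertices, without loops or repeated arcs, and let $0<\delta\le\frac12$. The matrix $W_{\mathcal G}$ has one row for each arc. Its first $n$ columns form the incidence matrix, with $+1$ at the head of the arc and $-1$ at the tail. Its last column is
$$
\ell=\mathbf 1-(n-\delta)\chi ,
$$
where $\chi$ is the indicator vector of the arcs that enter vertex 1. Let $Q_{\mathcal G}=W_{\mathcal G}W_{\mathcal G}^T$.

**Lemma 12.** *Let $\omega=\delta$ if $\mathcal G$ has a directed Hamiltonian cycle, and let $\omega=\frac12$ otherwise. Then:*

*(a) $Q_{\mathcal G}\preceq n^4I$.*

*(b) Every $v$ that is basic for $Q_{\mathcal G}$ satisfies $\|v\|_2^2\le n^7\omega^{-2}\|v\|_{Q_{\mathcal G}}^2$.*

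*(c) The indicator vector $g$ of a directed Hamiltonian cycle is basic, and $\|g\|_{Q_{\mathcal G}}=\delta$.*

*Proof.* There are at most $n^2$ rows, each of squared norm at most $2+(n-1)^2\le n^2$. This bounds the trace and proves (a).

Call a vector a *circulation* if it is orthogonal to the first $n$ columns. The circulations supported on a directed Hamiltonian cycle are the multiples of its indicator $g$, and $\ell^Tg=\delta\neq0$. This proves (c).

For (b), first let $g$ be the signed indicator of any simple cycle in the underlying undirected multigraph. Then $\chi^Tg\in\{-1,0,1\}$. If $\chi^Tg=0$, then $\ell^Tg$ is an integer. Otherwise, we may assume $\chi^Tg=1$, so that $\ell^Tg=\mathbf 1^Tg-n+\delta$. Here the integer $\mathbf 1^Tg$ is at most $n$, with equality only for a directed Hamiltonian cycle. In all cases,
$$
\ell^Tg=0\qquad\text{or}\qquad|\ell^Tg|\ge\omega . \tag{10}
$$

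Now let $v$ be basic, with support $S$ and $\|v\|_{Q_{\mathcal G}}=1$. By independence, the functional $\ell^T$ is injective on the circulations supported in $S$. Hence $S$ contains at most one undirected cycle, and $|S|\le n$. If there is such a cycle, let $g$ be its signed indicator, and choose $s$ so that $w=v-sg$ vanishes on one of its arcs. If there is none, let $w=v$.

In both cases, $w$ is supported on a forest and has the same net inflows as $v$ at all vertices. These inflows have modulus at most one. Each non-zero $w_i$ is a sum of net inflows over one side of arc $i$ in the forest, so $|w_i|\le n$.

If there is a cycle, then
$$
|s|\,|\ell^Tg|\le|\ell^Tv|+|\ell^Tw|\le1+(n-1)n^2\le n^3-n .
$$
Independence gives $\ell^Tg\ne0$, so $|s|\le(n^3-n)/\omega$ by (10). In both cases, $\|v\|_\infty\le n^3/\omega$. Since $|S|\le n$, this proves (b). ∎

**Theorem 13.** *Let $c\ge1$ and $\epsilon\in(0,1)$. Suppose that a selection rule guarantees $\kappa(L)\le c\,(\kappa^\star)^{2-\epsilon}$. Then NP = RP.*

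*Proof.* Consider graphs $\mathcal G_1,\dots,\mathcal G_M$ as above, each with at most $n$ vertices, of which at most one is Hamiltonian. Here $M$ is a perfect square, polynomially bounded in $n$, with $M^\epsilon>144c\,n^{22}$. We show how to find one graph that is not Hamiltonian. We may assume that each graph has an arc entering vertex 1, since any graph without one will do.

Set $\delta=M^{-1/2}$ and $Q_j=Q_{\mathcal G_j}$. Let $h_j$ be the first column of $W_{\mathcal G_j}$, let $h=(h_1,\dots,h_M)$, and define
$$
Q=\operatorname{blkdiag}(Q_1,\dots,Q_M)+hh^T .
$$
Since $h_jh_j^T\preceq Q_j$, the last term does not change the null-space. The blocks $v_j$ of a vector that is basic for $Q$ are therefore zero or basic for $Q_j$.

Let $L$ be the output of the rule, and let $m_j$ be the smallest $L_i$ among the arcs that enter vertex 1 in $\mathcal G_j$. Lemma 1(b) gives $\sum_j1/m_j\le1$, so $m_J\ge M$ for some $J$. We claim that $\mathcal G_J$ is not Hamiltonian.

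Suppose that it is. The indicator $g$ of a Hamiltonian cycle in $\mathcal G_J$ is basic for $Q$. It satisfies $h^Tg=0$, $\|g\|_Q^2=1/M$, and $\|g\|_L^2\ge m_J$. Hence
$$
\kappa(L)\ge M^2. \tag{11}
$$
On the other hand, every $v$ satisfies
$$
(h^Tv)^2\le2(h_J^Tv_J)^2+2M\sum_{j\ne J}(h_j^Tv_j)^2 .
$$
Let $L^\circ$ equal $3n^4$ on block $J$ and $3Mn^4$ on the other blocks. By the last inequality and Lemma 12(a), $L^\circ\in\mathcal L$. The other graphs are not Hamiltonian, so Lemma 12(b) gives, for basic $v$,
$$
\|v\|_{L^\circ}^2\le3Mn^{11}\|v_J\|_{Q_J}^2+12Mn^{11}\sum_{j\ne J}\|v_j\|_{Q_j}^2\le12Mn^{11}\|v\|_Q^2 .
$$
Thus $\kappa^\star\le12Mn^{11}$. The guarantee then gives $\kappa(L)\le144c\,n^{22}M^{2-\epsilon}<M^2$, which contradicts (11). This proves the claim.

Finally, take a CNF formula with at most one satisfying assignment. Fix its variables one at a time, and keep a list of distinct partial assignments of equal length. At most one of them extends to a satisfying assignment. By Proposition 2(a), each can be converted in polynomial time to a graph that is Hamiltonian exactly when the assignment extends. Let $n$ be a polynomial bound on the sizes of these graphs.

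While the list has at least $M$ entries, use the procedure above to discard one that does not extend. Then extend each remaining entry in both ways. The list never has more than $2M$ entries, and a satisfying assignment is never lost. When all variables are fixed, we check the entries directly. Proposition 2(b) gives the result. ∎

Theorem 5 translates the results into iteration counts.

**Corollary 14.** *The closed-form metrics satisfy*
$$
K(L^{\rm R})\le4(\sqrt p+1)K^\star,\qquad K(L^{\rm J})\le8(K^\star)^2 .
$$
*Unless P = NP, no selection rule guarantees $K(L)\le\frac19\sqrt p\,K^\star$ for all large $p$. Unless NP = RP, no selection rule guarantees $K(L)=O((K^\star)^{2-\epsilon})$ for any $\epsilon\in(0,1)$.*

*Proof.* Theorem 5 gives $\kappa(L)/2\le K(L)^2\le16\kappa(L)$, and the same relation between $\kappa^\star$ and $K^\star$. The upper bounds follow from Theorem 8. The two excluded guarantees would imply $\kappa(L)\le\frac{32}{81}p\,\kappa^\star$ and $\kappa(L)=O((\kappa^\star)^{2-\epsilon})$, respectively. Theorems 11 and 13 then apply. ∎

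## 7. Model predictive control

In this section, $y$ collects the states and inputs over a horizon $N$, and $Ay=b$ describes the dynamics and the initial condition. We first compare the closed-form metrics with the eigenvalue-ratio rule.

**Example 15.** Consider $x_{t+1}=x_t+u_t$ with $N=2$ and cost $\frac12(u_0^2+u_1^2+\rho x_2^2)$, where $0<\rho\le1$. There are bounds on $u_0$, $u_1$, and $x_2$. With the inputs as coordinates on the null-space of $A$, we have $Z^THZ=I+\rho\mathbf 1\mathbf 1^T$ and
$$
Q=\frac1{1+2\rho}\begin{bmatrix}1+\rho&-\rho&1\\-\rho&1+\rho&1\\1&1&2\end{bmatrix}.
$$
The non-zero eigenvalues of $L^{-1}Q$ are the eigenvalues of
$$
(I+\rho\mathbf 1\mathbf 1^T)^{-1}\big(\operatorname{diag}(L_1^{-1},L_2^{-1})+L_3^{-1}\mathbf 1\mathbf 1^T\big).
$$
Their ratio equals one exactly when $L$ is a multiple of $\operatorname{diag}(1,1,1/\rho)$. This matrix is the smallest admissible multiple, so it is the best metric that the eigenvalue-ratio rule can return. By (4), it has
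$$
\kappa(L)\ge L_3/Q_{33}=1+\frac1{2\rho}.
$$

After normalization to unit diagonal, the off-diagonal entries of $Q$ have modulus at most $1/\sqrt2$, and $L^{\rm J},L^{\rm R}\preceq3I$. Independent sets have at most two elements. Hence, for every $\rho\in(0,1]$,
$$
\kappa(L^{\rm J}),\ \kappa(L^{\rm R})\le\frac3{1-1/\sqrt2}<10.25 .
$$
For $\rho=10^{-6}$, (5) shows that the eigenvalue-ratio rule has $K(L)\ge707$, while both closed-form metrics have $K(L)\le12$. The gap is unbounded as $\rho\to0$.

The next example shows that the hardness in Section 6.1 does not require a large plant.

**Example 16.** Order the rows of $W$ in Section 6.1 by class, with the classes $\pm$ last. Consider a time-varying linear plant with one input, cost $\frac12\sum_tu_t^2$, and horizon $N=p+2$. Identify $\xi_0=u_0$, $\phi=u_1$, and $\xi_i=u_{2i}$ for $i=1,\dots,n$. The other inputs have no effect on the state.

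Four states suffice to store $\xi_0$, $\phi$, the latest $\xi_i$, and the running sum of $\xi_1,\dots,\xi_n$. Row $k$ of $W$ is then a linear function of $x_{k+2}$, and we impose a bound on it. With the inputs as coordinates, $Z^THZ=I$, and $BZ$ equals $W$ up to zero columns and a column permutation. Thus $Q=WW^T$.

Theorem 11 therefore holds for time-varying MPC with four states, one input, and at most one two-sided constraint per stage. Since $B$ has full row rank, Remark 6 applies.

For a fixed time-invariant plant with positive definite weights, the loss from Jacobi scaling does not grow with the horizon.

**Proposition 17.** *Let $x_{t+1}=\Phi x_t+\Gamma u_t$ be controllable, with $n_x$ states. Let the state, input, and terminal weights be fixed and positive definite, and let the state, input, and terminal constraint matrices be fixed. Then $\kappa(L^{\rm J})/\kappa^\star$ and $K(L^{\rm J})/K^\star$ are bounded uniformly in $N$.*

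*Proof.* By Theorems 5 and 8, it suffices to bound $\Lambda\le\|Q\|_2/\min_iQ_{ii}$. The norms of $B$, $H$, and $H^{-1}$ are bounded uniformly in $N$. So is $\|Q\|_2$, since $P\preceq H^{-1}$. Further,
$$
Q_{ii}=\max\{(By)_i^2/y^THy:\ Ay=0,\ y\ne0\}.
$$
Consider a row at stage $t$ that has not been removed under Assumption 3. It responds to a unit impulse in some input at a time $t-k\ge0$. By the Cayley–Hamilton theorem, we can take $k\le n_x$.

Follow this impulse response until time $t+1$, steer the state to zero in $n_x$ further steps, and truncate the trajectory at the horizon. Up to time shifts and truncation, a finite set of such trajectories covers all rows and all horizons. Hence $Q_{ii}$ has a positive lower bound that is independent of $i$ and $N$. ∎

## 8. Conclusions

We have determined how well a diagonal metric for the fast dual gradient method can be selected offline when the dual Hessian is singular. The worst-case iteration count from a cold start is governed by the independent active sets, and minimizing the ratio of the non-zero eigenvalues gives no control over it. A normalized row-sum formula achieves the approximation ratio $p/2+\sqrt p$, and Jacobi scaling achieves the square of the optimal condition number. Under standard complexity assumptions, no polynomial-time rule improves the leading term of the first bound or the exponent of the second. These lower bounds concern metrics that are fixed before the instance is known. They do not cover methods that adapt the metric online.
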